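# The Price of Exact Linear-Programming Decoding for Bounded-Degree Codes with Few Short Cycles

Claude

*Autonomous unpublished manuscript*

**Abstract.** Vontobel and Koetter proposed to exploit the structure of the linear program (LP) that decodes a low-density parity-check (LDPC) code, and to design codes with this in mind. We ask what can be gained if the LP must be solved exactly, or to high accuracy, for every input. Consider any binary code of length $n$ and minimum distance $D$ whose rate is bounded below and whose Tanner graph has bounded degrees and few short cycles. Neither randomness nor expansion is assumed. We show that one instance of its decoding LP, with bounded integer costs, solves an arbitrary batch of linear programs of individual size $D/\mathrm{polylog}\,n$ and total size $n/\mathrm{polylog}\,n$. The reduction takes linear time after a randomized polynomial-time preprocessing of the code. Within this class, a block error probability $\varepsilon$ on the binary symmetric channel therefore forces an exact LP decoder to solve general linear programs of size $\log(1/\varepsilon)/\mathrm{polylog}\,n$. The condition on cycles cannot be dropped: there are asymptotically good LDPC codes with a (very weak) decoding LP that can be solved exactly in linear time.

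## 1 Introduction

The output of a linear-programming (LP) decoder [8] is defined by an optimization problem, so it can be analyzed at error rates that simulations do not reach. Vontobel and Koetter [19] argued that for low-density parity-check (LDPC) codes a special-purpose solver for this problem should be much cheaper than a general-purpose one. They gave dual algorithms whose iterations cost about as much as those of the min-sum algorithm, and they suggested designing codes to suit such algorithms. Burshtein [5] and Barman et al. [2] later obtained any fixed accuracy per code bit in linear time. These results leave open whether a well-chosen reliable code allows the optimum itself to be found quickly for every input.

We show that, among codes with bounded degrees, positive rate, and few short cycles, the choice of the code does not help. The decoding LP of *every* such code contains all linear programs whose size is below the minimum distance by a polylogarithmic factor. It contains enough of them side by side to fill the block, again up to such a factor. The local codes may be arbitrary, so the result covers irregular, protograph, spatially coupled, and expander codes whenever they satisfy these conditions. It is a worst-case reduction and does not exclude fast decoding of typical channel outputs.

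The closest earlier work is that of Průša and Werner [17, 18], who showed that several standard LP relaxations are as hard as general linear programming; see also Itai [10] and De Loera and Onn [6]. In those reductions the underlying graph or array is built to suit the instance. Here the code designer fixes the graph, and the reduction may only choose costs. In a related direction, Nelson and van Zwam [15], extending work of Kashyap [12], showed that an asymptotically good binary family contains every binary linear code as a minor. Their theorem concerns the codes rather than their relaxations, and it states no size bound.

We borrow several ideas. That good code parameters force a well-connected graph is known, for example from [3]. Routing by random walks and the local lemma goes back to [4], and [13] uses the local lemma to find induced minors. To these we add a proof that rate and distance force many branch points of two kinds, and a weighted shortest-path argument that separates the routes using only constant girth.

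The paper is organized as follows. Sec. 2 recalls the decoding LP and Sec. 3 states the main result. Sec. 4 expresses linear programs by small networks. Sec. 5 extracts structure from a given code, and Sec. 6 uses it to embed the networks. Sec. 7 discusses the hypotheses, and Sec. 8 concludes. Proofs are in the appendix.

We use the following notation. Logarithms are to base 2, and $\operatorname{conv}(\mathcal B)$ is the convex hull of a binary code $\mathcal B$ in real space. A nonzero word of a linear code is *minimal* if its support contains the support of no other nonzero word. The projection of a code onto the support of a minimal dual word is the even-weight code. A code is *connected* if it is not a direct sum of two shorter codes. In a connected code, any two coordinates lie in the support of a minimal dual word [16, Sec. 4.1]. Unless stated otherwise, constants depend only on the parameters $d$ and $R$ introduced below.

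## 2 The Primal Linear Program

A Tanner graph $\mathsf T$ has a set $\mathcal I$ of $n$ variable nodes and a set $\mathcal J$ of constraint nodes. Node $j\in\mathcal J$ has neighborhood $\mathcal I_j$ and carries a linear code $\mathcal B_j\subseteq\mathbb F_2^{\mathcal I_j}$. The code $\mathcal C$ consists of the words whose restriction to each $\mathcal I_j$ lies in $\mathcal B_j$. For an LDPC code, each $\mathcal B_j$ is an even-weight code. The fundamental polytope is
$$\mathcal P(\mathsf T)\triangleq\{\mathbf x\in[0,1]^{\mathcal I}:\ \mathbf x_{\mathcal I_j}\in\operatorname{conv}(\mathcal B_j)\ \text{ for all } j\in\mathcal J\}.$$
Given log-likelihood ratios $\boldsymbol\lambda$, the LP decoder solves

> **PLPD:** minimize $\langle\boldsymbol\lambda,\mathbf x\rangle$ subject to $\mathbf x\in\mathcal P(\mathsf T)$.

**Definition 1.** The graph $\mathsf T$ is *$(d,R,g)$-admissible* if $n\ge4$, all degrees are at most $d$, $\dim\mathcal C\ge Rn$, and at most $Rn/2$ variable nodes lie on cycles of length less than $g$. □

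## 3 General Linear Programs inside the Primal Linear Program

**Definition 2.** A *system* is a set $\mathcal Q=\{\mathbf z\in[0,1]^k:\mathbf A\mathbf z=\mathbf b\}$, given by an integer matrix $(\mathbf A\,|\,\mathbf b)$ without zero rows. Its *size* is $k$ plus the total number of bits of the nonzero entries. The *residual* of $\mathbf z\in[0,1]^k$ is $\|\mathbf A\mathbf z-\mathbf b\|_\infty$, computed after each row of $(\mathbf A\,|\,\mathbf b)$ has been scaled to have largest absolute entry 1. □

Finding a point of a nonempty system is as general as linear programming. Indeed, the optimality conditions of a solvable LP, in particular of a phase-one problem, take the form $\mathbf A\mathbf z=\mathbf b$, $\mathbf z\ge\mathbf 0$, with a linear increase in size. If this size is $m$, Cramer's rule gives a solution with entries at most $2^m$. The equations $\mathbf A\mathbf z=\tau\mathbf b$, $2^m\tau=1$ then define a nonempty system of size $O(m)$.

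**Theorem 3.** *For all $d$ and $R>0$ there are $g$ and $c$ with the following property. Let $\mathsf T$ be $(d,R,g)$-admissible with minimum distance $D$, and let $m,\nu$ be positive integers with*
$$m\le D/(\log n)^c,\qquad \nu m\le n/(\log n)^c .$$
*After a preprocessing of $(\mathsf T,m,\nu)$ in expected polynomial time, any systems $\mathcal Q_1,\dots,\mathcal Q_\nu$ of size at most $m$ can be converted with $O(n)$ operations into an integer vector $\boldsymbol\lambda\in[-c,c]^n$, an integer $v$, and a coordinate projection $\pi$ such that:*

1. *The value of **PLPD** is at least $v$, with equality if and only if all the systems are nonempty.*
2. *In that case, $\pi$ maps the set of optimal solutions onto $\mathcal Q_1\times\dots\times\mathcal Q_\nu$.*
3. *If $\mathbf x\in\mathcal P(\mathsf T)$ has cost at most $v+\eta$, then $\pi(\mathbf x)$ has residual at most $cm\eta$ in every system.*

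*Proof:* See Sec. A.1. □

In the two corollaries, $g$ and $c$ are as in Theorem 3.

**Corollary 4.** *Consider a sequence of $(d,R,g)$-admissible Tanner graphs with $D=\Omega(n)$, whose lengths increase with bounded ratios. Suppose that, for some $a\ge1$ and every bounded integer $\boldsymbol\lambda$, a feasible point of **PLPD** with cost within $\eta$ of the optimum can be found in time $n^a\operatorname{polylog}(n/\eta)$. Then every nonempty system of size $m$ can be solved to residual $\eta$ in time $m^a\operatorname{polylog}(m/\eta)$, after a preprocessing that depends only on $m$.*

**Corollary 5.** *Fix a binary symmetric channel with crossover probability $0<p<1/2$.*

1. *If a $(d,R,g)$-admissible code has average block error probability at most $\varepsilon$ under some decoder, then the conclusions of Theorem 3 hold whenever*
$$m\le\frac{\log(1/\varepsilon)}{\log(1/p)\,(\log n)^c},\qquad \nu m\le\frac{n}{(\log n)^c}.$$
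2. *There are $d$ and $R,p_0,\delta>0$ with the following property. If $p\le p_0$, $n$ is large, and $\log n\le\log(1/\varepsilon)\le\delta n$, then some $(d,R,g)$-admissible code of length between $n/2$ and $n$ has LP decoding error probability at most $\varepsilon$, and its **PLPD** splits into independent LPs of individual size $O(\log(1/\varepsilon))$ and total size $O(n)$.*

*Proof:* See Sec. A.2. □

The two parts of Corollary 5 match up to polylogarithmic factors in the sizes. In the setting of the second part, the following plan is therefore essentially optimal for exact LP decoding of admissible codes: cut the block into pieces of length $O(\log(1/\varepsilon))$ and give the resulting batch to the best general-purpose solver.

Theorem 3 also has an unconditional consequence. Applied to the equation $2^kz=1$, it shows that $\mathcal P(\mathsf T)$ has a vertex with a coordinate $2^{-k}$ for every $1\le k\le D/(\log n)^c-3$. Such a pseudo-codeword occurs in no graph cover of degree less than $2^k$.

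## 4 Networks

Our intermediate objects are Forney-style factor graphs with two kinds of nodes.

**Definition 6.** A *network* $\mathsf N$ is a loopless graph with degrees in $\{1,2,3\}$. Some nodes of degree 3 are *parity nodes*, and all other nodes are *equality nodes*. The polytope $\mathcal P(\mathsf N)$ consists of the vectors $\mathbf y$ of edge values in $[0,1]$ that agree at each equality node and satisfy
$$y_1\le y_2+y_3,\quad y_2\le y_1+y_3,\quad y_3\le y_1+y_2,\quad y_1+y_2+y_3\le2$$
at each parity node. For edge values in $[0,1]$, let $\operatorname{viol}(\mathbf y)$ be the sum of the amounts by which these equalities and inequalities are violated. □

We identify a defining inequality with its slack, which is an affine function $s(\mathbf y)$.

**Lemma 7.** *For every $m$ one can construct a network $\mathsf N_m$ with $O(m\log^2 2m)$ nodes and the following property. From a system $\mathcal Q$ of size at most $m$ one can compute, with $O(m\log^2 2m)$ operations, a set $\mathcal S$ of defining inequalities of $\mathcal P(\mathsf N_m)$ and a coordinate projection such that:*

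1. *The face of $\mathcal P(\mathsf N_m)$ on which all of $\mathcal S$ is tight projects onto $\mathcal Q$.*
2. *If $\operatorname{viol}(\mathbf y)+\sum_{s\in\mathcal S}|s(\mathbf y)|\le\eta$, then the projection of $\mathbf y$ has residual $O(m\eta)$.*

*Proof:* See Sec. A.3. □

## 5 Consequences of Rate and Distance

In this section and the next, $\mathsf T$ is $(d,R,g)$-admissible and $D\ge(\log n)^{c_1}$, where $g$ and the integer $c_1$ are sufficiently large constants. Since $D\le n$, this also makes $n$ large. Put
$$\rho\triangleq R/4,\qquad\Delta\triangleq d/\rho,\qquad h\triangleq\rho/(\Delta+2).$$
We first pass to a face of the fundamental polytope that has a more convenient description.

**Lemma 8.** *One can find in polynomial time a set $\mathcal Z_0\subseteq\mathcal I$, a partition of $\mathcal I\setminus\mathcal Z_0$ into classes of size at most $1/\rho$, and a Tanner graph $\mathsf G$ whose variable nodes are these classes, such that:*

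1. *The face $\{\mathbf x\in\mathcal P(\mathsf T):\mathbf x_{\mathcal Z_0}=\mathbf 0\}$ is $\mathcal P(\mathsf G)$ with each coordinate repeated over its class.*
2. *$\mathsf G$ has degrees at most $\Delta$, girth at least $\rho g/(d+1)$, at least $\rho n$ variable nodes, and minimum distance at least $\rho D$.*
3. *Every local code of $\mathsf G$ is connected and has length and dual distance at least 3.*
4. *The projection of the code of $\mathsf G$ onto any set $A$ of variable nodes has dimension at least $\rho|A|$.*

*Proof:* See Sec. A.4. □

A codeword labels each edge of $\mathsf G$ with the value of its variable node, so variable nodes carry repetition codes. For a set $U$ of nodes, let $b(U)$ be the number of edges leaving $U$. The *core* of $\mathsf G$ is its largest subgraph of minimum degree at least 2.

**Lemma 9.** *The graph $\mathsf G$ has the following properties.*

1. *The codewords that are supported in $U$ and vanish on the edges leaving $U$ form a space of dimension at least $\rho(|U|-b(U))/(\Delta+1)-b(U)$.*
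2. *If $|U|<\rho D$, then $b(U)\ge h|U|$.*
3. *Every node outside the core lies in a tree with at most $1/h$ nodes that is attached to the core by a single edge.*

*Proof:* See Sec. A.5. □

**Definition 10.** For a node $v$ of the core, let $\mathcal B_v^\circ$ be the projection of its local code onto its core edges. We call $v$ an *equality center* if $\mathcal B_v^\circ$ has a minimal word of weight at least 3. We call it a *parity center* if the dual of $\mathcal B_v^\circ$ has such a word. In either case we fix the word, and we call three chosen edges of its support the *ports*. □

**Lemma 11.** *There is a constant $\gamma>0$ such that every set $U$ with $b(U)\le\gamma|U|$ contains at least $\gamma|U|$ centers of each kind.*

*Proof:* See Sec. A.6. □

## 6 Embedding a Network

We say that a network $\mathsf N$ *fits* if it has at most $n/(\log n)^{c_1}$ nodes and each of its components has at most $D/(\log n)^{c_1}$ nodes. We first draw such a network in $\mathsf G$ using walks that mostly stay away from one another. Put $\omega\triangleq0.99$, so that $2\sum_{s\ge0}\omega^s=200$.

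**Lemma 12.** *Suppose that $\mathsf N$ fits. In expected polynomial time one can assign to each node $a$ of $\mathsf N$ a center $v_a$ of the same kind, to the edges at $a$ distinct ports of $v_a$, and to each edge $e=\{a,a'\}$ a walk $W_e$ from $v_a$ to $v_{a'}$, with the following properties. Here $O_e$ is the union of all chosen centers and all walks other than $W_e$.*

1. *The chosen centers have mutual distance at least 3000.*
2. *The only node of $W_e$ adjacent to $v_a$ is the one at the assigned port, and likewise for $v_{a'}$.*
3. $\sum_{u\in W_e}\omega^{\operatorname{dist}(u,O_e)}\le200.005$.

*Proof:* See Sec. A.7. □

These walks may come close to themselves many times, which would create unwanted constraints. Shortcuts can create new near-contacts, so we remove all of them at once by minimizing a slowly varying weight.

**Lemma 13.** *The walks can be replaced in polynomial time by internally disjoint paths $\Pi_e$ with the same ends and the same ports, such that their union $\Sigma$ contains every path of $\mathsf G$ of length at most 4 whose two ends lie in $\Sigma$.*

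*Proof:* See Sec. A.8. □

**Proposition 14.** *Suppose that $\mathsf N$ fits. In expected polynomial time one can find a set $\mathcal Z\subseteq\mathcal I$ and a coordinate projection $\mathbf x\mapsto\mathbf y$ that maps the face $\{\mathbf x\in\mathcal P(\mathsf T):\mathbf x_{\mathcal Z}=\mathbf 0\}$ onto $\mathcal P(\mathsf N)$. Moreover,*
$$\operatorname{viol}(\mathbf y)\le c_1\sum_{i\in\mathcal Z}x_i\qquad\text{for all }\mathbf x\in\mathcal P(\mathsf T).$$

*Proof:* See Sec. A.9. □

## 7 A Comment on the Hypotheses

The rate condition is needed, since a repetition code on a path has $D=n$ and its polytope is a segment. The bound on $m$ is optimal up to the polylogarithmic factor. Indeed, for a direct sum of good codes of length $\ell$ we have $D=\Theta(\ell)$, and every coordinate projection of a face is a product of polytopes with at most $\ell$ coordinates each. This excludes the simplex $z_1+\dots+z_{\ell+1}=1$.

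The condition on cycles is needed as well, and $g$ has to depend on $R$.

**Proposition 15.** *For every $d$ there is a $d'$, and for every $g$ there is then a $K$, such that the following holds. Take a code with a parity-check matrix of row and column weights at most $d$, and repeat each bit $K$ times. The new code has a parity-check matrix of weights at most $d'$ and girth at least $g$ for which **PLPD** can be solved exactly, for every $\boldsymbol\lambda$, with linearly many arithmetic operations. The denominators of the vertices of its fundamental polytope are bounded in terms of $d$.*

*Proof:* See Sec. A.10. □

Starting from asymptotically good LDPC codes, we obtain asymptotically good LDPC codes with exact linear-time LP decoders. These decoders make no use of the original checks beyond detecting errors. We expect that this weakness is unavoidable, but we have no proof.

**Conjecture 16.** For LDPC codes, Theorem 3 remains true without the condition on cycles if $D$ is replaced by the size of the smallest nonempty stopping set. □

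## 8 Conclusions

For codes with bounded degrees, positive rate, and few short cycles, the minimum distance that makes very low error rates possible also makes the decoding LP general. Designing the code cannot avoid this within the class. Unless general linear programs can be solved in nearly linear time, a decoder of nearly linear complexity for an asymptotically good family in this class has to settle for limited accuracy or for typical inputs. Conjecture 16 asks whether graphs with many short cycles offer any useful exception.

## Appendix

### A.1 Proof of Theorem 3

Let $\mathsf N$ consist of $\nu$ copies of $\mathsf N_m$. It fits if $c$ is large enough, and the preprocessing consists of applying Proposition 14. Given the systems, apply Lemma 7 to each copy and let $\mathcal S$ be the union of the resulting sets. Define $\boldsymbol\lambda$ and $v$ by
$$\langle\boldsymbol\lambda,\mathbf x\rangle-v\triangleq\sum_{s\in\mathcal S}s(\mathbf y)+(3c_1+1)\sum_{i\in\mathcal Z}x_i .$$
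Each edge occurs in boundedly many inequalities, so $\boldsymbol\lambda$ has bounded integer entries. It is computed with $O(n)$ operations.

Negative slacks add up to at most $\operatorname{viol}(\mathbf y)$ in absolute value. Proposition 14 therefore gives, for $\mathbf x\in\mathcal P(\mathsf T)$,
$$\langle\boldsymbol\lambda,\mathbf x\rangle-v\ \ge\ \sum_{s\in\mathcal S}|s(\mathbf y)|+\operatorname{viol}(\mathbf y)+\sum_{i\in\mathcal Z}x_i .$$
Thus the cost is at least $v$, with equality exactly when $\mathbf x_{\mathcal Z}=\mathbf 0$ and all of $\mathcal S$ is tight. The three claims now follow from Proposition 14 and Lemma 7.

### A.2 Proof of Corollaries 4 and 5

For Corollary 4, choose a code of length $m\operatorname{polylog}m$ and apply Theorem 3 with $\nu=1$ and accuracy $\eta/(cm)$.

For the first part of Corollary 5, fix a codeword of weight $D$. With probability $p^D$ the channel flips its whole support, and then maximum-likelihood decoding fails. Hence $\varepsilon\ge p^D$.

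For the second part we use [7]. For suitable fixed degrees and positive design rate, there is an $\alpha>0$ such that, with high probability, LP decoding of a random regular LDPC code of length $\ell$ corrects all patterns of at most $\alpha\ell$ errors. The expected number of cycles shorter than $g$ is bounded, so for large $\ell$ there is such a code that is admissible. For $p\le\alpha/2$ its error probability is $2^{-\Omega(\ell)}$. Take the direct sum of $\lfloor n/\ell\rfloor$ copies, with $\ell$ a large constant multiple of $\log(n/\varepsilon)$.

### A.3 Proof of Lemma 7

We first use the binary-expansion technique of [6, 10, 17] to rewrite $\mathcal Q$ with variables in $[0,1]$ and equations of the forms
$$u=u'+u'',\qquad u=u',\qquad u=1,\qquad u=0.$$
Halving is expressed by $u=w+w'$ and $w=w'$.

Introduce $z_0=1$ and write each row as an equality between two sums $\sum_i a_iz_i$ with positive integer coefficients. Let $k_1$ be the largest bit length in the row. Let $2^{k_2}$ be the least power of two that is at least twice the number of its terms. Form $w_i=2^{-k_2}z_i$ by halving. On each side, form
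$$\sigma_0=0,\qquad\sigma_{t+1}=\tfrac12\Big(\sigma_t+\sum_{i:\ \text{bit $t$ of $a_i$ is }1}w_i\Big),\qquad 0\le t<k_1 .$$
All intermediate values lie in $[0,1]$, and $\sigma_{k_1}=2^{-k_1-k_2}\sum_ia_iz_i$. Equate the two sides. Finally, use chains of copies so that each variable occurs in at most three equations. The numbers of variables and equations are at most some $M=O(m\log2m)$.

If these equations hold only approximately, each error enters $\sigma_{k_1}$ with a bounded coefficient. A total error $\eta$ thus gives residual $O(2^{k_2}\eta)=O(m\eta)$.

The network $\mathsf N_m$ has $M$ equality nodes of degree 3 on the left and $M$ parity nodes on the right. Each side is padded with at least $3M$ nodes of degree 1. The two sides are joined by a permutation network with $O(M\log M)$ two-by-two switches, which can be set to any permutation with $O(M\log M)$ operations [20].

A switch is a 4-cycle of parity nodes, with inputs at two opposite nodes and outputs at the other two. A parity node with one zero edge forces its other two edges to be equal. Setting either pair of opposite edges of the cycle to zero therefore selects one of the two switch positions.

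Represent variables by left nodes and equations of the first two forms by right nodes. Route accordingly, joining unused edges to the padding nodes. Let $\mathcal S$ contain:

- the lower bounds that set the switches;
- the inequality $u\le u'+u''$ for each addition;
- the lower bound on the third edge for each equation $u=u'$;
- the appropriate bound for each equation $u=0$ or $u=1$.

Any triple in $[0,1]^3$ with $u=u'+u''$ satisfies all four parity inequalities. This proves the first claim. Different routes use different nodes of the switches, so under the hypothesis of the second claim the errors of the equations add up to $O(\eta)$.

### A.4 Proof of Lemma 8

Let $\mathcal C(I')$ be the subcode supported in $I'$. Among the sets $I'$ that contain no variable on a cycle shorter than $g$, choose one that maximizes $\dim\mathcal C(I')-\rho|I'|$. This is a submodular minimization problem and is solvable in polynomial time. The maximum is at least $Rn/2-\rho n=\rho n$. By maximality, the projection of $\mathcal C(I')$ onto $A\subseteq I'$ has dimension
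$$\dim\mathcal C(I')-\dim\mathcal C(I'\setminus A)\ge\rho|A|.\tag{1}$$

Put $\mathcal Z_0=\mathcal I\setminus I'$ and shorten all local codes at $\mathcal Z_0$. By (1), no local code now has an identically zero coordinate. In each local code, group the coordinates that are identically equal and keep one per group. Decompose the result into connected summands. Summands of length 1 impose no condition and are discarded. The others have length and dual distance at least 3.

Replace each constraint node by a forest. The forest has one node per group, joined to the variables of that group, and one node per remaining summand, joined to its groups. A cycle in the resulting graph maps to a closed trail of $\mathsf T$ through variables of $I'$, so it has length at least $g$.

The classes are the sets of variables connected through group nodes. The projection of $\mathcal C(I')$ onto a class has dimension 1, so a class has at most $1/\rho$ members by (1). Contract each class together with its group nodes, and call the result $\mathsf G$. Each contracted set has at most $(d+1)/\rho$ nodes, which gives the girth bound. In particular, there are no parallel edges.

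The first claim holds because shortening corresponds to passing to a face of the convex hull, and direct sums correspond to products. The number of classes is at least $\dim\mathcal C(I')\ge\rho n$. The remaining claims follow from the class sizes and (1).

### A.5 Proof of Lemma 9

Let $A$ be the set of variable nodes in $U$. Every constraint node in $U$ has an edge that ends in $A$ or leaves $U$. Hence $|U|\le(\Delta+1)|A|+b(U)$.

If a codeword vanishes on the edges leaving $U$, then its restriction to $A$, extended by zeros, is again a codeword. By Lemma 8, these restrictions form a space of dimension at least $\rho|A|-b(U)$. This proves the first claim. If $|U|<\rho D$, the space is trivial, which gives the second.

Suppose that some tree attached by a single edge has more than $1/h$ nodes. A minimal such tree has at most $1+\Delta/h<\rho D$ nodes, which contradicts the second claim. A component that is a tree would therefore have at most $1+\Delta/h$ nodes, and it is excluded for the same reason. This proves the third claim.

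### A.6 Proof of Lemma 11

Call a labeling of the core edges *valid* if it lies in $\mathcal B_v^\circ$ at every core node $v$. No variable is identically zero, so each attached tree accepts both labels on its attaching edge. Every valid labeling thus extends to a codeword.

If a codeword vanishes on the core edges at $v$, its restriction to $v$ and the trees at $v$ is a codeword of bounded weight, and is therefore zero. Consequently a codeword is determined by its core labels, and every nonzero valid labeling has weight $\Omega(D)$.

Suppose that $U$ has fewer than $\gamma|U|$ centers of one kind. Remove them to obtain $U'$, so that $b(U')\le(\Delta+1)\gamma|U|$. Let $\mathcal C'$ be the code of valid labelings supported on core edges with both ends in $U'$. Its length is at most $\Delta|U|$ and its distance is $\Omega(D)$. If $\gamma$ is small, Lemma 9 shows that its dimension is $\Omega(|U|)$.

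If $U'$ has no parity center, the dual of each $\mathcal B_v^\circ$ with $v\in U'$ is generated by words of weight at most 2. Then $\mathcal C'$ is a direct sum of repetition codes and zero codes. Its rate is bounded below, so it has a nonzero word of bounded weight. This is a contradiction.

If $U'$ has no equality center, each such $\mathcal B_v^\circ$ is generated by words of weight at most 2, and so is each of its shortenings. These codes are direct sums of even-weight codes and unconstrained coordinates. Hence $\mathcal C'$ has a parity-check matrix with column weights at most 2, and is the cycle code of a multigraph.

Since the rate is bounded below, some component of this multigraph either has bounded size and contains a cycle, or has average degree $2+\Omega(1)$. In the latter case it has a cycle of length $O(\log n)$ [1]. Both cases contradict $D\ge(\log n)^{c_1}$.

### A.7 Proof of Lemma 12

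*A heat-kernel bound.* Consider the random walk on $\mathsf G$ that takes each incident edge with probability $1/(2\Delta)$ and otherwise stays put. Its transition matrix $\mathbf M$ is symmetric, with spectrum in $[0,1]$. We use the spectral-profile argument of [9].

Let $f$ be a probability vector with $a\triangleq\|f\|_2^2>4/(\rho D)$, and put $f'=\max(f-a/4,0)$. The support of $f'$ has fewer than $\rho D$ nodes, and $\|f'\|_2^2\ge a/2$. Applying Lemma 9 to the level sets of $f'$, and then the Cauchy–Schwarz inequality, gives
$$h\|f'\|_2^2\le\sum_{uv}\big|f'(u)^2-f'(v)^2\big|\le\sqrt{2\Delta}\,\|f'\|_2\Big(\sum_{uv}(f(u)-f(v))^2\Big)^{1/2},$$
where the sums run over edges. Hence $\|\mathbf Mf\|_2^2\le\langle f,\mathbf Mf\rangle\le\theta^2a$, with $\theta^2\triangleq1-h^2/(8\Delta^2)$. It follows that all $s$-step transition probabilities are at most
$$p_s\triangleq\max\big(\theta^s,\ 2/\sqrt{\rho D}\big).\tag{2}$$

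*Pieces.* For a node set $U$, the *walk in $U$* is the same walk, except that it stays put when it selects an edge leaving $U$. Its transition matrix is symmetric, so a step never increases the largest entry of a distribution.

Let $|\mathsf G|$ be the number of nodes and put $\beta=(\log n)^{-2}$. We decompose $\mathsf G$ as in [11]. By Cheeger's inequality, either the walk in a piece has spectral gap $\Omega((\log n)^{-6})$, or we can find a cut of the piece with at most $\beta/\log|\mathsf G|$ edges per node of its smaller side. Split along such cuts until every piece has the stated gap. A node is on the smaller side at most $\log|\mathsf G|$ times, so at most $\beta|\mathsf G|$ edges are cut.

Keep the pieces with $b(U)\le4\beta|U|$. Together they contain at least half of the nodes. Each has at least $\rho D$ nodes by Lemma 9, and at least $\gamma|U|$ centers of each kind by Lemma 11.

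Put $\ell=\lceil\log n/\log(1/\theta)\rceil$. Choose $L=O((\log n)^7)$, with $L\ge\ell$, such that after $L$ or more steps all transition probabilities within any piece $U$ lie in $[1/(2|U|),2/|U|]$. Put $r=\lceil2\log L/\log(1/\omega)\rceil$. Then $\Delta^r$ is polylogarithmic in $n$.

Let $\Lambda$ be a sufficiently large power of $\log n$. Assign the components of $\mathsf N$ greedily to the kept pieces, with at most $|U|/\Lambda$ nodes going to $U$. This is possible for large $c_1$, since components then have at most $\rho D/(2\Lambda)$ nodes and $\mathsf N$ has at most $|\mathsf G|/(4\Lambda)$ nodes.

Say that a walk in $U$ *escapes* if it selects an edge leaving $U$ during its first $\ell$ steps. For every $s$, the probability of not escaping and being at a given node at time $s$ is at most $p_s$. For $s\le\ell$ this follows from (2). For $s>\ell$ it follows from monotonicity of the largest entry, since $p_s=p_\ell$.

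From a uniform starting node the escape probability is $O(\beta\ell)=O(1/\log n)$. So only $O(|U|/\log n)$ nodes have escape probability above $1/10$.

*Spiders.* Let $r_0$ be a constant to be fixed shortly, and take $g$ so large that $\mathsf G$ has girth above $4r_0+20$. Call a center *usable* if its ball of radius $r_0$ lies in its piece and contains no node with escape probability above $1/10$. A kept piece has at least $\gamma|U|/2$ usable centers of each kind.

For each node $a$ of $\mathsf N$, independently, choose a uniform usable center $v_a$ of the right kind in the assigned piece. From each of its three ports grow a *leg*. A leg consists of a *stem*, which is a fixed path of length $r_0$ in the core starting at $v_a$, followed by an independent $L$-step walk in the piece. The three legs form a *spider*. Let
$$X_a\triangleq\sum\omega^{\operatorname{dist}(u,u')},$$
summed over pairs of positions $u,u'$ on different legs that are not both on stems.

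Give stem positions walk time 0, and consider a pair whose larger walk time is $s\ge1$. There are $O(s+r_0)$ such pairs. If $s\le r_0/4$, the two positions have distance at least $r_0/2$, by the girth bound. For every $s$, the probability that no leg escapes and that the distance is at most $t$ is at most $\Delta^{t+1}p_s$.

Take $t=\log(1/p_s)/(2\log\Delta)$. The pair then contributes $O(p_s^\alpha)$ in expectation on the event of no escape, where $\alpha>0$ depends only on $\Delta$. Thus, for every choice of the center,
$$\mathbb E[X_a;\ \text{no escape}]\le O\big(r_0^2\omega^{r_0/2}\big)+\sum_{s>r_0/4}O\big(s\,\theta^{\alpha s}\big)+O\big(L^2D^{-\alpha/2}\big).$$
The implied constants do not depend on $r_0$ or $g$. Fix $r_0$, and then require $c_1$ to be large, so that the right-hand side is at most $0.0002$. With probability at least $1/2$, no leg escapes and $X_a\le0.002$. Given the center, we condition the spider on this event.

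*Bridges.* Assign the edges at each node $a$ to distinct legs of its spider. For each edge $e$, join the tips of its two legs by a *bridge*, which is a $2L$-step walk in the piece conditioned on these endpoints. Bridges use independent randomness. The two legs and the bridge form $W_e$.

Call legs and bridges *strands*. Two strands *conflict* if they come within distance $r$, unless they are legs of one spider, or a bridge and a leg that it continues. We claim that the probabilities of all conflicts involving a given strand add up to $o(1)$.

By the choice of $L$, each half of a bridge has density at most 4 with respect to a free continuation of the adjacent leg by $L$ steps. Up to a constant factor, it therefore suffices to consider legs extended in this way. There are two cases.

- *Different spiders.* Each position of an extended leg in $U$ equals a given node with probability $O(1/|U|)$. The expected number of positions of all spiders at a given node is thus $O(L/\Lambda)$. By independence, conflicts with other spiders contribute $O(L^2\Delta^r/\Lambda)$.
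- *The same spider.* The positions lie on different legs, and at least one has walk time at least $L\ge\ell$. Given the center, the legs are independent before conditioning. The conditioning excludes escapes and costs at most a factor 2. These conflicts contribute $O(L^2\Delta^r/\sqrt D)$.

Both bounds are $o(1)$ for large $\Lambda$ and $c_1$, which proves the claim.

We use the local lemma in the following form [14]. Suppose that events are determined by independent variables and that, for each event, the probabilities of the events sharing a variable with it (itself included) add up to at most $1/4$. Then resampling finds an outcome avoiding all the events, in an expected number of steps at most linear in their number. Here the variables are the spiders and the random seeds of the bridges. A conflict depends on at most six variables, and each variable affects at most six strands. So we can find an outcome without conflicts.

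The first property holds because $r\ge3000$ for large $n$. A non-stem position of a leg adjacent to its center would contribute $\omega$ to $X_a$. Together with the girth bound and the absence of conflicts, this gives the second property.

For the third property, the $s$-th position of a stem has distance $s$ from the other stems of its spider. These distances contribute at most 200 for the two stems of $W_e$. All other distances within the two spiders contribute at most $0.004$. The remaining distances exceed $r$ and contribute $O(L\omega^r)=o(1)$.

### A.8 Proof of Lemma 13

On the component of $\mathsf G$ that contains $W_e$, define
$$\psi_e(u)\triangleq\operatorname{dist}(u,O_e)-\operatorname{dist}(u,W_e).$$
This integer-valued function changes by at most 2 along an edge, and it is at most the distance to any chosen center. For $e\ne f$ we have $W_f\subseteq O_e$ and $W_e\subseteq O_f$, so
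$$\psi_e+\psi_f\le0.\tag{3}$$

Give node $u$ the weight $\omega^{\psi_e(u)}$. Let $\Pi_e=(u_0,\dots,u_k)$ be a path of least total weight between the ends of $W_e$. By Lemma 12, its weight is at most $200.005$.

Node $u_s$ has weight at least $\omega^{\min(s,k-s)}$. Since $k\ge3000$, these lower bounds add up to at least $199.999$. No node can therefore exceed its lower bound by more than $0.006<\omega^8-\omega^9$. As $\psi_e$ is integer-valued, we obtain
$$\psi_e(u_s)\ge\min(s,\,k-s,\,9).\tag{4}$$

By (3) and (4), inner nodes of $\Pi_e$ are neither chosen centers nor nodes of other paths. Moreover, $\psi_e(u_1)\ge1$ forces $u_1\in W_e$, so $\Pi_e$ starts at the assigned port. The same holds at its other end.

Now consider a path of length at most 4 between nodes $u,u'\in\Sigma$.

Suppose first that $u\in\Pi_e$ and $u'\in\Pi_f$ with $e\ne f$. Then (3) gives $\psi_e(u)+\psi_f(u')\le8$. By (4), each of the two nodes is within eight steps of a center along its own path. Centers are far apart, so it is the same center. Hence $u$ and $u'$ are joined within $\Sigma$ by a path of length at most 16. As the girth exceeds 20, this is the given path.

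Suppose next that both nodes lie on $\Pi_e$, and let $w$ be the weight of $u$. The inner nodes of the given path have total weight at most $3\omega^{-6}w$. If $u$ and $u'$ were five or more steps apart on $\Pi_e$, the nodes between them would have total weight at least $4\omega^8w>3\omega^{-6}w$. This contradicts minimality. So they are at most four steps apart, and the girth bound again shows that the given path lies in $\Pi_e$.

### A.9 Proof of Proposition 14

Call the nodes of $\Sigma$ *used*. Call a variable node of $\mathsf G$ *touched* if it is adjacent to a used constraint. Every used variable is touched. Lemma 13 and the girth bound give three facts:

- Every edge between two used nodes belongs to $\Sigma$.
- An unused variable is adjacent to at most one used constraint.
- An unused constraint is adjacent to at most one touched variable.

At each used constraint we pin some neighbors to zero.

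- At an inner node of a path, take a minimal dual word whose support contains the two path edges, and pin the rest of its support. The path edges can then carry exactly $00$ and $11$.
- At a parity center, pin the support of the fixed dual word except for the ports. The ports can then carry exactly the even-weight words.
- At an equality center, pin the core edges outside the support of the fixed word. The ports can then carry exactly $000$ and $111$.

Centers that are variable nodes need no pins. By the first fact, no used variable is pinned.

Let $\mathcal Z$ consist of $\mathcal Z_0$ and the members of all pinned classes. Let $y_e$ be the coordinate of $\mathbf x$ at a member of an inner variable node of $\Pi_e$. If $\mathbf x_{\mathcal Z}=\mathbf 0$, then $\mathbf x$ is constant along each path, and $\mathbf y\in\mathcal P(\mathsf N)$.

Conversely, let $\mathbf y\in\mathcal P(\mathsf N)$ and give the variables on $\Pi_e$ the value $y_e$. At each used constraint, extend these values to a point of the local polytope that vanishes on its pins. By the second fact, these extensions do not conflict. Give all untouched variables the value $1/2$.

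An unused constraint now sees at most one value $t$ different from $1/2$. Choose that coordinate to be 1 with probability $t$, and complete it to a uniformly random local codeword. Since the dual distance is at least 3, every other coordinate has mean $1/2$. So the constraint is satisfied, and Lemma 8 gives the required point of $\mathcal P(\mathsf T)$.

Finally, let $\mathbf x\in\mathcal P(\mathsf T)$ be arbitrary, and put $\sigma_j=\sum_{i\in\mathcal I_j\cap\mathcal Z}x_i$ for each constraint $j$ of $\mathsf T$. Write $\mathbf x_{\mathcal I_j}$ as the mean of a random word of $\mathcal B_j$. Replacing the word by zero whenever it is nonzero on $\mathcal Z$ changes each mean by at most $\sigma_j$. Each local equality or parity inequality used above, including the equalities within classes, is therefore violated by at most $3\sigma_j$.

Each constraint of $\mathcal P(\mathsf N)$ is a combination of these local relations along at most three paths. Classes have bounded size and lie on at most three paths, so each $j$ is used boundedly often in total. Hence
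$$\operatorname{viol}(\mathbf y)=O\Big(\sum_j\sigma_j\Big)=O\Big(\sum_{i\in\mathcal Z}x_i\Big).$$

### A.10 Proof of Proposition 15

Color the checks with colors $1,\dots,d^2$ so that checks of the same color have disjoint supports. If check $j$ has color $k$, put $q_j=(2d+1)^k$, an odd number.

Replace each bit by a chain of $K$ copies joined by checks of weight 2. Replace check $j$ by a check on $q_j$ copies of each of its bits. For large $K$, the copies used by these checks can be chosen distinct and at least $g$ apart along each chain. This gives the repeated code, the girth bound, and weights bounded in terms of $d$.

On the fundamental polytope all copies of bit $i$ have a common value $x_i$. Let $\lambda_i'$ be their total cost. Let $\xi_i$ be 1 if $\lambda_i'<0$ and 0 otherwise, and put $t_i=|x_i-\xi_i|$. Up to an additive constant, the cost is $\sum_i|\lambda_i'|t_i$.

The convex hull of an even-weight code consists of the points of the cube at $\ell_1$-distance at least 1 from every odd word [8]. Let $\mathcal J'$ be the set of original checks violated by $\boldsymbol\xi$, and let $\mathcal I_j$ denote their original supports. Then the following program is a relaxation of **PLPD**.

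> **COV:** minimize $\sum_i|\lambda_i'|t_i$ subject to $\mathbf t\ge\mathbf 0$ and $\sum_{i\in\mathcal I_j}t_i\ge1/q_j$ for $j\in\mathcal J'$.

Conversely, a feasible point of **COV** with all $t_i\le1/2$ is feasible for **PLPD**. For a violated check this is immediate. For a satisfied check, the nearest odd word has distance $q_j\sum_{i\in\mathcal I_j}t_i+1-2\max_{i\in\mathcal I_j}t_i\ge1$.

We solve **COV** in two sweeps. The first is coordinate ascent on its dual. Start with $\mu_i=|\lambda_i'|$ and visit $\mathcal J'$ by increasing color. At $j$, choose $i(j)\in\mathcal I_j$ with least $\mu_i$, put $\alpha_j=\mu_{i(j)}$, and subtract $\alpha_j$ from every $\mu_i$ with $i\in\mathcal I_j$. Afterwards every feasible $\mathbf t$ satisfies
$$\sum_i|\lambda_i'|t_i=\sum_i\mu_it_i+\sum_{j\in\mathcal J'}\alpha_j\sum_{i\in\mathcal I_j}t_i\ \ge\ \sum_{j\in\mathcal J'}\frac{\alpha_j}{q_j}.\tag{5}$$

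For the second sweep, start with $\mathbf t=\mathbf 0$ and visit $\mathcal J'$ by decreasing color. At a check $j$ of color $k$, increase $t_{i(j)}$ until $\sum_{i\in\mathcal I_j}t_i=1/q_j$. This is possible because earlier increments contribute at most $d\sum_{k'>k}(2d+1)^{-k'}\le1/(2q_j)$. The final point is feasible and has all $t_i\le1/(2d)\le1/2$.

If $t_i>0$, then $\mu_i=0$. If the constraint of $j$ is not tight at the end, then $\mathcal I_j$ contains $i(j')$ for some $j'$ of smaller color, and so $\alpha_j=0$. Thus (5) holds with equality, and the point is optimal.

All its coordinates are multiples of $(2d+1)^{-d^2}$. Since every vertex is the unique optimum for some $\boldsymbol\lambda$, the same is true of every vertex.

## References

[1] N. Alon, S. Hoory, and N. Linial, "The Moore bound for irregular graphs," *Graphs Combin.*, vol. 18, 2002.

[2] S. Barman, X. Liu, S. C. Draper, and B. Recht, "Decomposition methods for large scale LP decoding," *IEEE Trans. Inf. Theory*, vol. 59, 2013.

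[3] N. Baspin and A. Krishna, "Connectivity constrains quantum codes," *Quantum*, vol. 6, 2022.

[4] A. Z. Broder, A. M. Frieze, and E. Upfal, "Static and dynamic path selection on expander graphs: a random walk approach," *Random Struct. Algorithms*, vol. 14, 1999.

[5] D. Burshtein, "Iterative approximate linear programming decoding of LDPC codes with linear complexity," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[6] J. A. De Loera and S. Onn, "All linear and integer programs are slim 3-way transportation programs," *SIAM J. Optim.*, vol. 17, 2006.

[7] J. Feldman, T. Malkin, R. A. Servedio, C. Stein, and M. J. Wainwright, "LP decoding corrects a constant fraction of errors," *IEEE Trans. Inf. Theory*, vol. 53, 2007.

[8] J. Feldman, M. J. Wainwright, and D. R. Karger, "Using linear programming to decode binary linear codes," *IEEE Trans. Inf. Theory*, vol. 51, 2005.

[9] S. Goel, R. Montenegro, and P. Tetali, "Mixing time bounds via the spectral profile," *Electron. J. Probab.*, vol. 11, 2006.

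[10] A. Itai, "Two-commodity flow," *J. ACM*, vol. 25, 1978.

[11] R. Kannan, S. Vempala, and A. Vetta, "On clusterings: good, bad and spectral," *J. ACM*, vol. 51, 2004.

[12] N. Kashyap, "A decomposition theory for binary linear codes," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[13] T. Korhonen and D. Lokshtanov, "Induced-minor-free graphs: separators, subexponential algorithms, and improved hardness results," in *Proc. SODA*, 2024.

[14] R. A. Moser and G. Tardos, "A constructive proof of the general Lovász local lemma," *J. ACM*, vol. 57, 2010.

[15] P. Nelson and S. H. M. van Zwam, "On the existence of asymptotically good linear codes in minor-closed classes," *IEEE Trans. Inf. Theory*, vol. 61, 2015.

[16] J. Oxley, *Matroid Theory*, 2nd ed. Oxford University Press, 2011.

[17] D. Průša and T. Werner, "Universality of the local marginal polytope," *IEEE Trans. Pattern Anal. Mach. Intell.*, vol. 37, 2015.

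[18] D. Průša and T. Werner, "Solving LP relaxations of some NP-hard problems is as hard as solving any linear program," *SIAM J. Optim.*, vol. 29, 2019.

[19] P. O. Vontobel and R. Koetter, "Towards low-complexity linear-programming decoding," arXiv:cs/0602088, 2006.

[20] A. Waksman, "A permutation network," *J. ACM*, vol. 15, 1968.
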